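# High-Precision Lithography Simulation with Hard-Edged Optics Is Equivalent to Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned hotspot detectors are used because lithography simulation is considered too expensive. We determine how expensive it is in the periodic, scalar, thin-mask Hopkins model. For a layout of $N$ pixels, the classical exact methods take about $N^2$ time. For any fixed piecewise smooth source and pupil, we give a deterministic algorithm that computes every pixel of the aerial image to error $\varepsilon$ in time $N\min(\sqrt N,1/\varepsilon)^{\tau-2}$, up to logarithmic factors. Here $\tau$ is any constant above the matrix multiplication exponent $\omega$. This gives time $O(N^{1.19})$ at inverse-polynomial precision. Conversely, for an ideal circular pupil and a centrally symmetric source with a hard edge, matrix multiplication reduces to simulating binary layouts to error $N^{-4}$. The exponent of this simulation problem is therefore exactly $\omega/2$. Both directions arrange the layout spectrum as a matrix indexed by the rims of the pupil and the source. We also show that, for a circular pupil and worst-case gray-level layouts on large tiles, deterministic methods based on linear features or coherent kernels need $\Omega(\varepsilon^{-2})$ of them per pixel.

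## 1. INTRODUCTION

A lithography hotspot is a place where a layout fails to print as intended. Simulation finds hotspots reliably, and its cost is the usual reason for replacing it with a learned detector. Zhang, Zhu, Li, Young and Yu [1] built such a detector on an appealing hypothesis: interference is best captured by sampling a layout on concentric circles and keeping the samples in *matrix form*. Their support for the hypothesis is empirical, and their classifier is linear in the layout, whereas interference is quadratic. Two questions remain. Is there a matrix form that provably captures interference? And what does it cost to obtain the correct answer at every pixel?

Several methods evaluate the Hopkins model [2] of partially coherent imaging. Abbe's method performs one Fourier transform per source point. Direct summation uses a table of transmission cross coefficients (TCC), which for circular apertures are overlap areas of discs [3]. Both take about $N^2$ operations on a fully resolved tile. The sum of coherent systems (SOCS) [4, 5] keeps only the leading TCC eigenfunctions. Recent accelerations [6–8] build on these decompositions. Rosenbluth [9] added non-coherent kernels to reduce the slowly decaying SOCS residual. We know of no earlier subquadratic worst-case bound at high precision for a hard-edged source, and of no earlier evidence against a nearly linear one.

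Our answer to the first question is a matrix in the frequency plane. For conventional illumination, the rims of the pupil and the source are two concentric circles, each with about $\sqrt N$ grid points. Light from a source point $s$ reaches a pupil point $a$ with amplitude $\hat f(a-s)$, where $f$ is the layout. As $a$ and $s$ run over the rims, these amplitudes form a matrix with $\Theta(N)$ independent entries. Interference multiplies this matrix by its adjoint. We show that the whole image can be assembled from such products, and that an arbitrary matrix product can be extracted from images.

The contributions are as follows.

- For fixed piecewise smooth optics, the image is computed to error $\varepsilon$ in time $\tilde O(N\min(\sqrt N,1/\varepsilon)^{\tau-2})$ for any $\tau>\omega$ (Theorem 1). Schoolbook multiplication already gives $\tilde O(\min(N^{3/2},N/\varepsilon))$.
- For hard-edged optics, a product of matrices of order $\Omega(\sqrt N)$ reduces to $O(\log^2N)$ simulations of binary layouts at error $N^{-4}$ (Theorem 2). The two exponents match (Corollary 1).
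- For a circular pupil and gray-level layouts on large tiles, deterministic linear-feature methods need $\Omega(\varepsilon^{-2})$ features (Theorem 3). This covers SOCS and the sampling scheme of [1].

The algorithm borrows nested plane-wave bases from the high-frequency multipole and butterfly methods [10, 11], which apply one linear operator to one vector. Its cost recurrence is that of nested dissection [12], and its two passes resemble selected inversion [13]. Indexing matrix entries by differences is in the spirit of Cohn and Umans [14]. The new steps are to carry *matrices* of rim samples through the hierarchy and to isolate a full-size matrix product inside the Hopkins form.

Section 2 defines the problem. Sections 3 and 4 construct the features and the simulator. Section 5 proves the main theorems, Section 6 compares the bounds, and Section 7 concludes.

## 2. PRELIMINARIES

Let $n\ge4$ be a power of two and $N=n^2$. Pixels form the group $\mathcal G=\mathbb Z_n^2$. Frequencies form the grid $\Gamma=(n^{-1}\mathbb Z/\mathbb Z)^2$ in the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm, taken cyclically on $\mathcal G$ and $\mathbb T^2$. Put $e(t)=\exp(2\pi\mathrm it)$ and $\hat f(\xi)=N^{-1}\sum_uf(u)e(-\xi\cdot u)$.

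A *layout* is a function $f:\mathcal G\to\mathbb C$ with $|f|\le1$. An *optical system* consists of a pupil $P:\mathbb T^2\to\mathbb C$ with $|P|\le1$ and a source $S:\mathbb T^2\to[0,1]$.

**Definition 1 (Aerial image).**

$$I_f(x)=\frac1N\sum_{s\in\Gamma}S(s)\Big|\sum_{a\in\Gamma}P(a)\hat f(a-s)e(a\cdot x)\Big|^2.\tag{1}$$

For a symbol $A$, let $h_A(z)=N^{-1}\sum_{\xi\in\Gamma}A(\xi)e(\xi\cdot z)$ and $\mathbf K_A[u,v]=h_A(u-v)$. With $\mathbf F=\mathrm{Diag}(f)$, Eq. (1) reads

$$I_f=\mathrm{diag}(\mathbf K_P\mathbf F\mathbf K_S\mathbf F^*\mathbf K_{\bar P}).\tag{2}$$

Each factor has operator norm at most one, so $0\le I_f\le1$.

**Definition 2 (Simulation and detection).** *An $\varepsilon$-simulation outputs every $I_f(x)$ to additive error $\varepsilon\le1/2$. An $\varepsilon$-detection also receives thresholds $\theta(x)$. It reports every pixel with $I_f(x)\ge\theta(x)$ and no pixel with $I_f(x)<\theta(x)-\varepsilon$.*

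Thus detection misses no overexposed pixel, and its false alarms lie within $\varepsilon$ of the threshold. Underexposure is symmetric. One $\varepsilon/2$-simulation gives an $\varepsilon$-detection. Conversely, bisection at all pixels at once turns $O(\log(1/\varepsilon))$ detections into an $\varepsilon$-simulation.

**Definition 3 (Regular system).** *Each of $P$ and $S$ is a finite sum $\sum_i\alpha_i\mathbf 1_{R_i}$. The Fourier coefficient of each $\alpha_i$ at $t\in\mathbb Z^2$ is $O(\exp(-c\sqrt{\|t\|}))$ for some $c>0$. The boundaries of all the regions $R_i$ lie in a nonempty finite union $E$ of compact regular $C^1$ arcs.*

An amplitude that is analytic near the closure of its region qualifies, after multiplication by a Gevrey cutoff. Hence defocus and Zernike aberrations are allowed. So are annular and multipole sources, and freeform sources with a fixed number of source pixels.

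**Definition 4 (Hard-edged system).** *A regular system is hard-edged if:*

1. *$P$ is the indicator of the disc $|\xi|\le\beta$, where $0<\beta<1/4$;*
2. *$S$ is even and vanishes outside this disc;*
3. *near some point $s_0$, possibly after exchanging or reflecting the axes, $S$ is the indicator of $\{\xi_2\le\gamma(\xi_1)\}$ for a $C^1$ function $\gamma$.*

The optical system is fixed, and constants may depend on it. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$. We assume that the grid values of $P$ and $S$, to polylogarithmically many bits, and the list of grid cells meeting $E$ can be generated in time $\tilde O(N)$.

We enlarge $E$ to the union of these closed cells. Each arc is a finite union of Lipschitz graphs, which gives the following covering property.

> **(C)** For $1/n\le\delta\le\delta'$, the part of $E$ in any square of side $\delta'$ is covered by $O(\delta'/\delta)$ squares of side $\delta$.

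Time is measured on a word RAM. Call $\tau$ *admissible* if two $k\times k$ matrices with entries in $\{0,1\}$ can be multiplied over $\mathbb Z$ in time $O(k^\tau)$. Let $\omega$ be the infimum of the admissible $\tau$. It is at most the algebraic exponent [15], so $2\le\omega<2.372$ [16]. A recent preprint states the bound $9/4$ [17]; our proofs do not depend on it.

## 3. LAYOUT FEATURE EXTRACTION

In this section we attach a feature matrix to every dyadic box of the layout. We first recall how plane waves are interpolated on a box, and then restrict the waves to the rims.

### 3.1 Plane Waves on a Box

Set $q=C_0\lceil\log^2(n/\varepsilon)\rceil$ and $\lambda=C_1q^2$, with integer constants $C_0,C_1$. Choose $C_1\ge2$ so that, for each amplitude, the moduli of the Fourier coefficients with $\|t\|>\lambda$ sum to $O(2^{-q})$. A quantity is *negligible* if it is at most $2^{-q}\lambda^{O(1)}n^{O(\log n)}$, with implied constants independent of $C_0$. For large $C_0$, any $O(\log^3n)$ negligible quantities sum to less than $\varepsilon/2$.

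Let $\psi$ be the convolution of $\mathbf 1_{[-3/2,3/2]}$ with the probability density proportional to $(\sin(2\pi t)/(2\pi t))^{2q}$. The normalizing constant is $O(\sqrt q)$. Therefore $0\le\psi\le1$, and

$$\psi(t)=1-O(2^{-q})\quad(|t|\le1),\qquad\psi(t)=O(2^{-q}t^{-2})\quad(|t|\ge2).$$

Its Fourier transform is a sinc function times a B-spline and is supported in $[-\lambda,\lambda]$. Put $\Psi(z)=\psi(z_1)\psi(z_2)$. For $M\ge4$, we have $\sum_{m\in\mathbb Z^2}\Psi(z+Mm)=O(1)$, and the terms with $\|z+Mm\|\ge2$ contribute $O(2^{-q})$ in total.

The *levels* are $j=0,\dots,L$, where $2^L=n/2$. Let $\Gamma_j=(2^{-j-2}\mathbb Z/\mathbb Z)^2$.

**Lemma 1.** *There are coefficients $c_j(\xi,\eta)=O(1)$, for $\xi\in\mathbb T^2$ and $\eta\in\Gamma_j$, which vanish when $\|\xi-\eta\|>\lambda2^{-j}$ and satisfy*

$$e(\xi\cdot z)=\sum_{\eta\in\Gamma_j}c_j(\xi,\eta)e(\eta\cdot z)+O(2^{-q})\qquad(z\in\mathbb Z^2,\ \|z\|\le2^j).$$

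*Proof.* Let $\rho=2^j$. Poisson summation gives

$$\sum_{m\in\mathbb Z^2}\Psi(z/\rho+4m)\,e(\xi\cdot(z+4\rho m))=\frac1{16}\sum_{\eta\in(4\rho)^{-1}\mathbb Z^2}\hat\Psi(\rho(\eta-\xi))\,e(\eta\cdot z).$$

For $\|z\|\le\rho$, the left side is $e(\xi\cdot z)+O(2^{-q})$. Define $c_j$ by collecting the frequencies on the right modulo $\mathbb Z^2$. These are discrete Fourier coefficients of the left side, which is bounded, so they are $O(1)$. The support claim follows from that of $\hat\Psi$. □

### 3.2 Matrix based Rim Sampling

Partition $\mathcal G$ into dyadic boxes $B$ of side $2^j$, with lower left corners $o_B$. The *rim frequencies* at level $j$ are

$$\Omega_j=\{\eta\in\Gamma_j:\mathrm{dist}(\eta,E)\le3\lambda2^{-j}\},$$

where distance is in the maximum norm. By (C), $|\Omega_j|=O(\lambda^22^j)$. Define

$$\mathbf V_j[u,(B,\eta)]=\mathbf 1[u\in B]\,e(\eta\cdot(u-o_B)).$$

The level-$j$ feature matrix $\mathbf V_j^*\mathbf F\mathbf V_j$ is block diagonal. Its block for $B$ has entries

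$$\sum_{u\in B}f(u)\,e((\eta'-\eta)\cdot(u-o_B)),\qquad\eta,\eta'\in\Omega_j.$$

These are samples of the local spectrum at differences of rim frequencies. There are $\tilde O(N)$ of them at each level.

Consecutive levels are related by a sparse matrix. For $(B',\eta')$ at level $j-1$ and $(B,\eta)$ at level $j$, put

$$\mathbf U_j[(B',\eta'),(B,\eta)]=\mathbf 1[B'\subset B]\,e(\eta\cdot(o_{B'}-o_B))\,c_{j-1}(\eta,\eta').$$

If $\eta\in\Omega_j$ and $c_{j-1}(\eta,\eta')\ne0$, then $\mathrm{dist}(\eta',E)\le5\lambda2^{-j}$, so $\eta'\in\Omega_{j-1}$. Lemma 1 therefore gives

$$\mathbf V_j=\mathbf V_{j-1}\mathbf U_j+O(2^{-q})\quad\text{entrywise}.\tag{3}$$

Each row and column of $\mathbf U_j$ has $O(\lambda^2)$ nonzero entries.

## 4. BILINEAR SIMULATOR

We now split the optical kernels by range, show that each part involves only rim frequencies, and give the solver.

### 4.1 Model

For $0\le j<L$, let $\chi_j(z)=\sum_{m\in\mathbb Z^2}\Psi((z+nm)/2^j)$. Set $\chi_{-1}=0$ and $\chi_L=1$. For $0\le j\le L$, Section 3.1 and Poisson summation give:

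- $\chi_j=O(1)$ everywhere, $\chi_j(z)=1+O(2^{-q})$ for $\|z\|\le2^j$, and $\chi_j(z)=O(2^{-q})$ for $\|z\|\ge2^{j+1}$;
- $\hat\chi_j$ is supported in $\|\zeta\|\le\lambda2^{-j}$ and is $O(4^j/N)$, so $\sum_\zeta|\hat\chi_j(\zeta)|=O(\lambda^2)$.

For $A\in\{P,S,\bar P\}$, define a symbol $A_j$ on $\Gamma$ by $h_{A_j}=h_A\cdot(\chi_j-\chi_{j-1})$. Then $A=\sum_jA_j$ on $\Gamma$, and

$$A_j(\xi)=\sum_\zeta A(\xi-\zeta)(\hat\chi_j-\hat\chi_{j-1})(\zeta)=O(\lambda^2).\tag{4}$$

Let $E_j=\{\xi\in\Gamma:\mathrm{dist}(\xi,E)\le2\lambda2^{-j}\}$. A *level-$j$ matrix* has rows and columns indexed by the pairs $(B,\eta)$ of level $j$. It is *$r$-local* if its $(B,B')$ block vanishes whenever $\|o_B-o_{B'}\|>r2^j$.

**Lemma 2.** *For a regular system:*

*(a) $h_{A_j}(z)=O(2^{-q})$ if $\|z\|\ge2^{j+1}$, and also if $j\ge1$ and $\|z\|\le2^{j-1}$.*

*(b) $A_j(\xi)=O(2^{-q})$ for $\xi\notin E_j$.*

*(c) There is a 2-local matrix $\mathbf D_{A,j}$, with entries $O(1)$ and computable in time $\tilde O(N)$, such that $\mathbf K_{A_j}=\mathbf V_j\mathbf D_{A,j}\mathbf V_j^*+O(2^{-q})$ entrywise.*

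*Proof.* Part (a) follows from $|h_A|\le1$ and the properties of $\chi_j$.

For (b), distances in $\mathbb T^2$ are at most $1/2$, so $\xi\notin E_j$ forces $2^j>4\lambda$. The square of radius $2\lambda2^{-j}$ around $\xi$ misses $E$. On this square, $A$ equals a fixed sum of amplitudes, say $\sum_t\mu_te(-\xi\cdot t)$. Eq. (4) becomes

$$A_j(\xi)=\sum_{t\in\mathbb Z^2}\mu_t\,e(-\xi\cdot t)\,(\chi_j-\chi_{j-1})(t).$$

For $\|t\|\le\lambda$, the last factor is $O(2^{-q})$. The remaining terms sum to $O(2^{-q})$ by the choice of $\lambda$.

For (c), when $\|o_B-o_{B'}\|\le2^{j+1}$ put

$$\mathbf D_{A,j}[(B,\eta),(B',\eta')]=\frac1N\sum_{\xi\in E_j}A_j(\xi)\,e(\xi\cdot(o_B-o_{B'}))\,c_j(\xi,\eta)\overline{c_j(\xi,\eta')}.$$

Set the other blocks to zero. Parseval's identity gives $N^{-1}\sum_\xi|A_j(\xi)|\le\|h_{A_j}\|_2=O(1)$, so the entries are $O(1)$.

On the retained blocks, the claimed approximation follows from (b) and Lemma 1, since $\xi\in E_j$ and $c_j(\xi,\eta)\ne0$ imply $\eta\in\Omega_j$. On the other blocks it follows from (a).

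A block depends only on $o_B-o_{B'}$, so at most 25 blocks are distinct. We obtain $A_j$ by FFT, and each $\xi$ contributes to $O(\lambda^4)$ entries of a block. □

By Eq. (2), the image is a sum of $O(\log^3n)$ terms:

$$I_f=\sum_{i,j,k=0}^LT_{ijk},\qquad T_{ijk}=\mathrm{diag}(\mathbf K_{P_i}\mathbf F\mathbf K_{S_j}\mathbf F^*\mathbf K_{\bar P_k}).\tag{5}$$

### 4.2 Solver

The three kernels in a term may belong to very different levels. We handle each kernel at its own level and pass the resulting matrix upward.

**Lemma 3.** *For a regular system and admissible $\tau$, the array $T_{ijk}$ can be computed with negligible error in time $\tilde O(N2^{(\tau-2)\max(i,j,k)})$.*

*Proof.* **Substitution.** Replace each kernel $\mathbf K_{A_l}$ in $T_{ijk}$ by

$$(\mathbf V_0\mathbf U_1\cdots\mathbf U_l)\,\mathbf D_{A,l}\,(\mathbf V_0\mathbf U_1\cdots\mathbf U_l)^*,$$

and round the entries of all factors to $q$ bits. By Eq. (3) and Lemma 2(c), this takes $O(\log n)$ substitutions, each with entrywise error $O(2^{-q})$. At every stage there are $O(\log n)$ factors, each of dimension at most $16N$ and with entries $O(1)$. The total error is thus negligible.

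We evaluate the substituted expression exactly. All numbers have $O(q\log n)$ bits. By binary expansion, a product of matrices with such entries reduces to polylogarithmically many products of 0/1 matrices.

**Basic operations.** An $O(1)$-local matrix of level $l$ has $O(N/4^l)$ nonzero blocks, each of order $O(\lambda^22^l)$. Multiplying two such matrices costs

$$\tilde O\big((N/4^l)\,2^{\tau l}\big)=\tilde O(N2^{(\tau-2)l}).$$

The product of an $r$-local and an $r'$-local matrix is $(r+r')$-local.

On $O(1)$-local matrices, the *ascent* $\mathbf X\mapsto\mathbf U_l^*\mathbf X\mathbf U_l$ and the *descent* $\mathbf Y\mapsto\mathbf U_l\mathbf Y\mathbf U_l^*$ cost $\tilde O(N)$, because $\mathbf U_l$ is sparse. Ascent preserves $r$-locality for integers $r\ge0$.

**Forward pass.** Let $\mathbf W=\mathrm{Diag}(w)$ be arbitrary. The scalar $\sum_xw(x)T_{ijk}(x)$ is the trace of a cyclic product in which $\mathbf W,\mathbf F,\mathbf F^*$ alternate with the three kernels. Begin with the three 0-local *layout factors*

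$$\mathbf V_0^*\mathbf W\mathbf V_0,\qquad\mathbf V_0^*\mathbf F\mathbf V_0,\qquad\mathbf V_0^*\mathbf F^*\mathbf V_0.$$

For $l=0,1,\dots$, process the kernels of level $l$ one at a time. Let $\mathbf D$ be the middle matrix of the current kernel.

- If other kernels remain, replace this kernel and its two neighboring factors $\mathbf X,\mathbf X'$ by the single factor $\mathbf X\mathbf D\mathbf X'$.
- If it is the last kernel, only one factor $\mathbf X$ remains. Return $\mathrm{tr}(\mathbf X\mathbf D)$.

Then ascend all remaining factors to level $l+1$.

At level $l$, a remaining kernel of level $l'$ stands for $(\mathbf U_{l+1}\cdots\mathbf U_{l'})\mathbf D(\mathbf U_{l+1}\cdots\mathbf U_{l'})^*$. Each step only regroups the cyclic product, so the returned trace is correct. At most two merges occur, so every layout factor is 4-local.

**Backward pass.** To obtain the coefficients of all $w(x)$ at once, we apply the transposition principle [15]. First compute the layout factors that do not involve $\mathbf W$. The factor involving $\mathbf W$ then undergoes a chain of $O(\log n)$ known linear maps. Under the pairing $\mathrm{tr}(\mathbf X\mathbf Y)$, their transposes are as follows, where $\mathbf C$ is a known $O(1)$-local matrix.

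| Forward step | Transposed step |
|---|---|
| $w\mapsto\mathbf V_0^*\mathbf W\mathbf V_0$ | $\mathbf Y\mapsto\mathrm{diag}(\mathbf V_0\mathbf Y\mathbf V_0^*)$ |
| $\mathbf X\mapsto\mathbf U_l^*\mathbf X\mathbf U_l$ | $\mathbf Y\mapsto\mathbf U_l\mathbf Y\mathbf U_l^*$ |
| $\mathbf X\mapsto\mathbf X\mathbf C$ | $\mathbf Y\mapsto\mathbf C\mathbf Y$ |
| $\mathbf X\mapsto\mathbf C\mathbf X$ | $\mathbf Y\mapsto\mathbf Y\mathbf C$ |

Start with $\mathbf Y$ equal to the middle matrix of the last kernel, and apply the transposed steps in reverse order. Between steps, keep only the 4-local part of $\mathbf Y$. This loses nothing, because $\mathbf Y$ is paired with a 4-local matrix.

The output is the coefficient array of $w$, which is the required diagonal. We used $O(1)$ local products and $O(\log n)$ ascents and descents, all at levels at most $\max(i,j,k)$. □

The whole flow is summarized below. The constant $C_2$ is fixed in the proof of Theorem 1.

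**Algorithm 1** Simulation by rim matrices

1. Set $J=\min(L,\lceil\log_2(\lambda^{C_2}/\varepsilon)\rceil)$.
2. Build $\mathbf V_0$, and all $\mathbf U_l$ and $\mathbf D_{A,l}$ with $l\le J$.
3. For all $0\le i,j,k\le J$, compute $T_{ijk}$ by Lemma 3.
4. Return the real part of their sum.

## 5. THEORETICAL JUSTIFICATIONS

### 5.1 Upper Bound

We first bound the omitted terms. The key step is a discrete trace inequality of Agmon–Hörmander type [18].

**Lemma 4.** *For a regular system, every layout and every pixel $x$,*

$$|T_{ijk}(x)|\le\lambda^{O(1)}2^{-\max(i,j,k)}+\text{a negligible term}.$$

*Proof.* We omit negligible terms throughout.

For $i\le j$, a square of side $O(\lambda2^{-i})$ contains

$$O(\lambda^3N2^{-i-j})\tag{6}$$

points of $E_j$. Indeed, (C) covers the relevant part of $E$ by $O(\lambda2^{j-i})$ squares of side $2^{-j}$, and $O(\lambda^2N4^{-j})$ grid points lie within $2\lambda2^{-j}$ of each. Taking $i=0$ gives $|E_j|=O(\lambda^3N2^{-j})$.

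Put $g_i(s)=\sum_uh_{P_i}(x-u)f(u)e(s\cdot u)$. The windows are real and even, so

$$T_{ijk}(x)=\frac1N\sum_sS_j(s)\,g_i(s)\overline{g_k(s)}.$$

Parseval's identity, Eq. (4) and Lemma 2(b) give

$$\frac1N\sum_s|g_i(s)|^2\le\frac1N\sum_\xi|P_i(\xi)|^2\le\lambda^{O(1)}2^{-i}.\tag{7}$$

Suppose $i<j$. By Lemma 2(a), we may insert the factor $\chi_{i+1}(u-x)$ into the sum defining $g_i$. This gives

$$g_i(s)=\sum_\zeta\hat\chi_{i+1}(\zeta)\,e(-\zeta\cdot x)\,g_i(s+\zeta).$$

By Cauchy–Schwarz,

$$|g_i(s)|^2\le O(\lambda^24^i/N)\sum_{\|\zeta\|\le\lambda2^{-i}}|g_i(s+\zeta)|^2.$$

Sum over $s\in E_j$, and use Eqs. (6) and (7). We obtain

$$\frac1N\sum_{s\in E_j}|g_i(s)|^2\le\lambda^{O(1)}2^{-\max(i,j)}.$$

For $i\ge j$, this bound is immediate from Eq. (7). The same holds for $g_k$. Since $S_j$ is $O(\lambda^2)$ and is negligible outside $E_j$,

$$|T_{ijk}(x)|\le\lambda^{O(1)}2^{-(\max(i,j)+\max(k,j))/2}.$$

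This proves the lemma unless $i\ge\max(j,k)+4$ or $k\ge\max(i,j)+4$. In the first case, the kernels of levels $j$ and $k$ confine $u$ to $\|x-u\|\le2^{j+1}+2^{k+1}\le2^{i-1}$. There $h_{P_i}(x-u)$ is negligible by Lemma 2(a), and hence so is $T_{ijk}(x)$. The second case is symmetric. □

**Theorem 1.** *Fix a regular system and an admissible $\tau$. Algorithm 1 performs an $\varepsilon$-simulation of every layout in deterministic time*

$$\tilde O\big(N\min(\sqrt N,1/\varepsilon)^{\tau-2}\big).$$

*The same bound holds for $\varepsilon$-detection.*

*Proof.* If $J=L$, no term of Eq. (5) is omitted. Otherwise, Lemma 4 bounds the omitted terms by $\lambda^{O(1)}2^{-J}$ in total, apart from negligible errors. This is at most $\varepsilon/2$ for large $C_2$. The negligible errors from Lemmas 3 and 4 also total less than $\varepsilon/2$. Since $2^J=\tilde O(\min(n,1/\varepsilon))$, Lemma 3 gives the time bound. □

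### 5.2 Matching Lower Bound

**Theorem 2.** *Fix a hard-edged system. There is $c>0$ such that, for all large $n$, two 0/1 matrices of order $m=\lfloor cn\rfloor$ can be multiplied over $\mathbb Z$ using $O(\log^2n)$ calls to $N^{-4}$-simulation on binary layouts and $\tilde O(N)$ additional time.*

*Proof.* **Step 1: the bilinear form.** Let

$$H(f,g)=\mathrm{diag}\big(\mathbf K_P\,\mathrm{Diag}(f)\,\mathbf K_S\,\mathrm{Diag}(g)\,\mathbf K_P\big).$$

Both kernels are real and symmetric. So $H$ is symmetric and bilinear, $H(f,f)=I_f$ for real $f$, and $|H(f,g)(x)|\le\max|f|\cdot\max|g|$. For binary layouts, viewed as sets, expansion gives

$$2H(f,g)=I_{f\cup g}+I_{f\cap g}-I_{f\setminus g}-I_{g\setminus f}.\tag{8}$$

From now on, we scale frequencies by $n$ so that they are integer vectors. Let $X,Y$ be 0/1 arrays on $\mathbb Z_n^2$, and let $f,g$ have Fourier coefficients $X,Y$. Then $|f|,|g|\le N$.

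Round $f$ and $g$ to accuracy $N^{-3}$. Binary expansion writes each as a combination of $O(\log n)$ binary layouts, with complex coefficients of total modulus $O(N)$. By Eq. (8), $O(\log^2n)$ simulations determine $H(f,g)$ to error $O(N\cdot N^{-3}+N^2\cdot N^{-4})=O(N^{-2})$.

An FFT and multiplication by $N$ then give, for all $t$ and to error $O(1/N)$,

$$\sum_{a-b=t}\ \sum_sP(a)S(s)P(b)\,X(a-s)\,Y(s-b).\tag{9}$$

**Step 2: restriction to the rims.** Replace the three symbols in Eq. (9) by $P(a+v_1)$, $S(s+v_2)$ and $P(b+v_3)$. After a change of variables, this is Eq. (9) with $X$, $Y$ and $t$ translated. Put $\partial A(\xi)=A(\xi)-A(\xi+(0,1))$. Eight evaluations of Eq. (9) therefore give, to error $O(1/N)$,

$$Z(t)=\sum_{a-b=t}\ \sum_s\partial P(a)\,\partial S(s)\,\partial P(b)\,X(a-s)\,Y(s-b).\tag{10}$$

The supports of $\partial P$ and $\partial S$ lie within distance $\beta n+1<n/4$ of the origin. Congruences between differences of their points are thus equalities in $\mathbb Z^2$.

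**Step 3: three transversal arcs.** Choose points $a_0,b_0$ on the circle $|\xi|=\beta$ so that:

- the tangents at $a_0$ and $b_0$, and the tangent of the source edge at $s_0$, have finite and pairwise distinct slopes;
- $|s_0-a_0-b_0|>\beta$.

Two generic points near $-\beta s_0/|s_0|$ will do. If $s_0=0$, take two generic points near any point of the circle.

For small fixed $\delta$, consider the supports of $\partial P,\partial S,\partial P$ within distance $\delta n$ of $na_0,ns_0,nb_0$, respectively. Call them the three *arcs*. Each consists of points $(i,n\gamma_l(i/n)+O(1))$, one per column, for a $C^1$ function $\gamma_l$. On each arc, the differenced symbol is a constant $\pm1$. We take $\delta$ so small that the ranges of the three derivatives $\gamma_l'$ are separated. Two facts follow.

*Transversality.* There is a constant $C$ with the following property. If $y,y'$ lie on one arc, $z,z'$ lie on another, and $y-z=y'-z'$, then

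$$\|y-y'\|=\|z-z'\|\le C.$$

Indeed, the two chords have the same horizontal increment $d$ and the same vertical increment. By the mean value theorem, $d$ times a difference of slopes is $O(1)$, so $d=O(1)$.

*Localization.* There is $\delta'\in(0,\delta/2)$ such that the following holds for large $n$. If $\partial P(a)\partial S(s)\partial P(b)\ne0$, and $(a-s)/n$ and $(s-b)/n$ are within $2\delta'$ of $a_0-s_0$ and $s_0-b_0$, then $a,s,b$ lie on their respective arcs.

Otherwise, compactness gives a limiting triple $(a_0+v,s_0+v,b_0+v)$ with $v\ne0$ and

$$|a_0+v|=|b_0+v|=\beta,\qquad|s_0+v|\le\beta.$$

Two distinct circles meet in at most two points, so the equalities force $v=-a_0-b_0$. This contradicts $|s_0-a_0-b_0|>\beta$.

**Step 4: the embedding.** The *type* of a point $y$ of an arc is the set of $v\in\mathbb Z^2$ such that $\|v\|\le C$ and $y+v$ lies on that arc. There are $O(1)$ types.

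For small $c$, the pigeonhole principle gives points $a_1,\dots,a_m$ of the first arc that have the same type, lie within $\delta'n$ of $na_0$, and are more than $2C$ apart. Choose $s_1,\dots,s_m$ and $b_1,\dots,b_m$ on the other arcs in the same way. These points can be found from the tables of $P$ and $S$. Let $\mathcal T$ be the intersection of the three types. It contains $0$.

Given 0/1 matrices $\mathbf M,\mathbf M'$ of order $m$, put

$$X(a_i-s_j)=\mathbf M_{ij},\qquad Y(s_j-b_k)=\mathbf M'_{jk},$$

and set all other entries to zero. By transversality, these assignments do not conflict.

A nonzero term of $Z(a_i-b_k)$ satisfies, for some $i',j,j',k'$,

$$a-s=a_{i'}-s_j,\qquad s-b=s_{j'}-b_{k'},\qquad a-b=a_i-b_k.$$

By localization, $a,s,b$ lie on the arcs. By transversality, $a$ is within $C$ of both $a_i$ and $a_{i'}$, so $i=i'$. Likewise $j=j'$ and $k=k'$. Hence $(a,s,b)=(a_i+v,s_j+v,b_k+v)$ for some $v\in\mathcal T$.

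Conversely, every pair $(j,v)$ with $v\in\mathcal T$ gives a distinct term $\pm\mathbf M_{ij}\mathbf M'_{jk}$, always with the same known sign. Therefore

$$Z(a_i-b_k)=\pm|\mathcal T|\,(\mathbf M\mathbf M')_{ik}.$$

We know the left side to error $O(1/N)$, so rounding recovers the product. □

**Corollary 1.** *For every hard-edged system, the infimum of the exponents $\alpha$ for which binary layouts can be $N^{-4}$-simulated in time $O(N^\alpha)$ equals $\omega/2$. The same holds for $N^{-4}$-detection with pixelwise thresholds.*

*Proof.* Theorem 1 gives time $\tilde O(N^{\tau/2})$ for every $\tau>\omega$. Conversely, suppose time $O(N^\alpha)$ is achievable. The output size forces $\alpha\ge1$. Theorem 2 and padding then multiply matrices of order $m$ in time $\tilde O(m^{2\alpha})$, so $\omega\le2\alpha$. The reductions after Definition 2 transfer both bounds to detection. □

### 5.3 Limit of Linear Features

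The area samples of [1] are linear functionals of the layout. So are the real and imaginary parts of the field of a SOCS kernel or of a source point. The next bound allows arbitrary processing of such features.

**Theorem 3.** *Fix a regular system in which $P$ is the indicator of $|\xi|\le\beta$, with $0<\beta<1/4$, and $\int S>0$. There is $c>0$ with the following property. For every $d\ge1$, every $n\ge n_0(d)$, and any $d$ real linear functionals, some layout $f:\mathcal G\to[0,1]$ has the same $d$ values as the constant layout $1/2$, while*

$$I_f(0)\ge I_{1/2}(0)+c/\sqrt d.$$

*Proof.* For fixed $u\ne0$, the Riemann sum $h_P(u)$ tends as $n\to\infty$ to the Airy kernel

$$\frac{\beta J_1(2\pi\beta|u|)}{|u|}=\frac{\sqrt\beta}{\pi|u|^{3/2}}\Big(\cos\big(2\pi\beta|u|-\tfrac{3\pi}4\big)+O(1/|u|)\Big).$$

Let $\rho$ be a large even integer, and split $[\rho,2\rho)\times[0,\rho)$ into horizontally adjacent pairs of pixels. Within a pair, the phases differ by an amount in $[\sqrt2\pi\beta,\pi/2]$. At least one of the two cosines is thus bounded away from zero. For large $n$, we obtain a set $U$ of $\rho^2/2$ pixels on which $|h_P|=\Theta(\rho^{-3/2})$.

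For real $g$ supported in $U$, the form $Q(g)=I_g(0)$ has matrix entries $h_P(u)\,\mathrm{Re}\,h_S(u-v)\,h_P(v)$. Since $0\preceq\mathrm{Re}\,\mathbf K_S\preceq\mathbf I$, its eigenvalues lie between $0$ and $O(\rho^{-3})$. Since $h_S(0)\to\int S>0$, its trace is $\Omega(1/\rho)$. Hence there is a subspace of dimension at least $c_1\rho^2$ on which $Q(g)\ge c_1\rho^{-3}\|g\|_2^2$, for a constant $c_1>0$.

Choose $\rho=\Theta(\sqrt d)$ with $c_1\rho^2\ge2d$. The vectors of this subspace annihilated by all the features form a space of dimension $D\ge c_1\rho^2/2$. Following a standard argument for widths [19], take a vertex $g$ of its intersection with $[-1/2,1/2]^U$. At least $D$ coordinates of $g$ equal $\pm1/2$, so $Q(g)=\Omega(1/\rho)$. Finally,

$$I_{1/2+g}(0)+I_{1/2-g}(0)-2I_{1/2}(0)=2Q(g),$$

so one of the layouts $1/2\pm g$ has the required property. □

A deterministic method with error $\varepsilon$ on all gray-level layouts and all large tiles thus needs $\Omega(\varepsilon^{-2})$ linear features at a pixel. Choosing the features adaptively does not help: apply the theorem to those chosen on the constant layout.

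## 6. COMPARISON WITH CLASSICAL METHODS

Table 1 lists worst-case bounds. We report no experiments. The logarithmic factors in Algorithm 1 are large, and SOCS may converge faster on typical layouts than Theorem 3 allows in the worst case.

**Table 1:** Cost for a fixed hard-edged system, with logarithmic factors omitted.

| Method | Error $\varepsilon$, large tiles | Error $N^{-4}$ |
|---|---|---|
| Full Abbe or TCC summation | $N^2$ | $N^2$ |
| SOCS or other deterministic linear features, gray-level layouts | at least $\varepsilon^{-2}$ features per pixel | – |
| Algorithm 1, schoolbook products | $N/\varepsilon$ | $N^{1.5}$ |
| Algorithm 1 with [16] | $N\varepsilon^{-0.372}$ | $N^{1.186}$ |
| Optimal exponent | – | $N^{\omega/2}$ |

With the bound stated in [17], the exponent $1.186$ can be replaced by any constant above $9/8$.

## 7. CONCLUSION

Interference does have a natural matrix form, as [1] proposed. Its rows and columns are indexed by the rims of the pupil and the source. This form gives a subquadratic simulator for every regular system. For hard-edged systems at error $N^{-4}$, the simulation exponent is $\omega/2$, so it equals one if and only if $\omega=2$.

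The lower bound uses high precision, and its binary layouts need not obey design rules. Its detection version labels every pixel against its own threshold. We leave open the optimal dependence on $\varepsilon$ at coarse precision, the case of a single threshold, and the cost of deciding only whether some hotspot exists.
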